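# Queries and Oracles via Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stephan showed that first-order queries to a teacher cannot compensate for a weaker oracle: if EX[A] ⊄ EX[B], then EX[A] ⊄ QEX[+; B]. Hence the oracles which are omniscient for query inference are exactly the high ones. His proof relies on a decidability theorem for Presburger arithmetic with a sparse predicate.

This paper gives a short proof which assumes no decidability theorem. It needs only the product and subset constructions for automata on finite words. The same lemma also shows that the query-inference degrees refine the EX-degrees properly.

## 1 Introduction

A pupil who is shown the values of a function one at a time can never be sure that the last nonzero value has gone by. A single question to a teacher settles the matter. An oracle gives a different kind of help: it solves hard computational problems but knows nothing about the function at hand. So one may ask whether a teacher can take the place of an oracle.

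Gasarch and Smith [10] introduced learners which put first-order questions to a teacher, and Gasarch and Pleszkoch [8] studied learners with oracles. Fortnow et al. [6] asked what happens when both are available. Stephan's main theorem [17, Theorem 3.1] is that for all oracles $A$ and $B$,

$$\mathrm{EX}[A]\not\subseteq \mathrm{EX}[B]\ \Rightarrow\ \mathrm{EX}[A]\not\subseteq \mathrm{QEX}[+;B].$$

His strategy, which is kept here, is to code each function into one about which every query can be answered from finitely many values. The difficulty is to show that such a coding exists. For this he quotes the theorem on $k$-good sets of Gasarch, Pleszkoch and Solovay [9, Theorem 11], who had used it to show that queries with $+$ do not suffice to learn all recursive functions.

Gasarch and Hird [7] found an easier proof of that oracle-free result. They reduce queries with $+$ to the monadic second-order language of successor and order, which is handled by automata on infinite words. This is the closest earlier simplification. Its difficulty lies in Büchi's theorem [3], in particular in complementing these automata.

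The present proof needs neither $k$-good sets nor automata on infinite words. It combines two classical ideas. One is Büchi's translation of formulas with addition into automata reading finite binary expansions [2]. The other is the contraction method of Elgot and Rabin [5], see also Carton and Thomas [4], in the form that an automaton cannot distinguish long runs of factorial length. Neither these ideas nor the decidability they yield are claimed as new. The simplification comes from applying the contraction *inside the step for the existential quantifier*. Then all automata stay deterministic, all their inputs stay finite, and negation costs nothing.

Section 3 proves the main theorem from first principles and derives the omniscient degree. Section 4 reuses the lemma of Section 3 for Stephan's result on the trivial degree.

## 2 Preliminaries

The notation follows [17]: $\omega$ is the set of natural numbers, REC the set of total recursive functions, $\varphi_e$ the $e$-th partial recursive function and $K$ the halting problem. A set $A$ is *high* if $K'\le_T A'$. The symbol ⊄ means "is not a subset of".

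A learner is an algorithm which reads values of a function $f$ and from time to time outputs a guess. It *infers* $f$ if its guesses settle on one index of $f$. A class $S\subseteq\mathrm{REC}$ is in $\mathrm{EX}[A]$ if some learner with oracle $A$ infers every $f\in S$. Without oracle this is Gold's criterion EX [11].

For $\star\in\{\mathrm{Succ},<,+\}$, let $L[\star]$ be the first-order language over $\omega$ with equality, numerical constants, the symbol $\star$ and a function symbol $f$. The criterion $\mathrm{QEX}[\star;A]$ is defined like $\mathrm{EX}[A]$, except that the learner may also ask a teacher whether sentences of $L[\star]$ are true of the function being learned. These sentences cannot mention $A$. Since Succ is definable from $<$ and $<$ from $+$,

$$\mathrm{EX}[A]\subseteq\mathrm{QEX}[\mathrm{Succ};A]\subseteq\mathrm{QEX}[<;A]\subseteq\mathrm{QEX}[+;A].$$

An oracle is *omniscient* for a criterion if it makes REC learnable, and *trivial* if it makes no new class learnable.

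A *coding* is a map $\Gamma$ on total functions such that one fixed algorithm computes $\Gamma(g)$ from the values of $g$, and another computes $g$ from the values of $\Gamma(g)$. Substituting programs into these algorithms gives total recursive functions $u,v$ with

$$\varphi_e=g\ \Rightarrow\ \varphi_{u(e)}=\Gamma(g),\qquad\quad \varphi_e=\Gamma(g)\ \Rightarrow\ \varphi_{v(e)}=g.$$

The following facts do not concern teachers, and none is used for the main theorem. They serve, as in [17], only to draw conclusions about the omniscient and trivial degrees.

**Fact 2.1** [1] $\mathrm{REC}\in\mathrm{EX}[A]$ *iff $A$ is high.*

**Fact 2.2** [14] *If $A\le_T K$ is 1-generic, then* $\mathrm{EX}[A]=\mathrm{EX}$.

**Fact 2.3** [13, 15] *If $\emptyset<_T B<_T K$, then $A\oplus B\equiv_T K$ for some 1-generic $A\le_T K$.*

## 3 The Omniscient Degree

For a function $h:\omega\to\{1,2,\dots\}$, consider the infinite binary string

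$$X_h\;=\;1^{h(0)!}\,0\;\;1^{h(1)!}\,0\;\;1^{h(2)!}\,0\;\cdots$$

and the function

$$f_h(x)=\begin{cases}1&\text{if } x=2^i \text{ for some $i$ with } X_h(i)=1;\\ 0&\text{otherwise.}\end{cases}$$

The strings $1^{h(m)!}0$ are the *blocks* of $X_h$, and $\ell_n$ is the total length of the first $n$ blocks.

Given numbers $\bar x=(x_1,\dots,x_k)$ below $2^{\ell_n}$, write the first $n$ blocks in one row. Underneath, write $x_1,\dots,x_k$ in binary, one per row, least significant digit first and padded with zeros to length $\ell_n$. The columns form a word $w_n(\bar x)$ over the alphabet $\{0,1\}^{k+1}$. The dependence of $\ell_n$ and $w_n$ on $h$ is suppressed.

**Lemma 3.1** *From a formula $\psi(\bar x)$ of $L[+]$ one can compute a deterministic finite automaton, say with $s$ states, with the following property. Whenever $h(m)\ge s$ for all $m\ge n$, and $x_1,\dots,x_k<2^{\ell_n}$,*

$$\psi(\bar x)\text{ is true of } f_h\quad\Leftrightarrow\quad\text{the automaton accepts } w_n(\bar x).$$

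**Proof:** By naming subterms with new variables, one may assume that $\psi$ is built with $\neg,\wedge,\exists$ from atoms $x=c$, $x=y$, $x+y=z$ and $f(x)=y$. The proof is by induction on $\psi$.

*Atoms.* For $x=c$ and $x=y$ the automaton compares digits. For $x+y=z$ it checks the addition digit by digit, remembering the carry, and requires the final carry to be 0. For $f(x)=y$ it tests whether the row of $x$ contains exactly one 1 and this 1 stands under a 1 of $X_h$. It requires $y=1$ if so and $y=0$ if not.

*Connectives.* For $\neg$, exchange accepting and rejecting states. For $\wedge$, take the product automaton. It has at least as many states as each factor, so the induction hypothesis applies to both.

*Quantifier.* Let $\psi(\bar x)$ be $(\exists y)\,\theta(\bar x,y)$, and let $D$ be the automaton for $\theta$, with $r$ states. The new automaton is the subset automaton which tries both digits in the row of $y$. Its $s=2^r$ states are all the sets of states of $D$, and after reading $w_m(\bar x)$ it is in the state

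$$Q_m=\{\text{the state of $D$ after reading } w_m(\bar x,y)\;:\;y<2^{\ell_m}\}.$$

Let $\alpha$ and $\beta$ be its transition maps for the letters $(1,0,\dots,0)$ and $(0,0,\dots,0)$, and put $t=\beta\circ\alpha^{s!}$. Declare a state $Q$ accepting iff one of the sets

$$Q,\ t(Q),\ t^2(Q),\ \dots$$

contains an accepting state of $D$. This is decidable, since the first $s$ terms exhaust the sequence. The construction does not depend on $h$.

Now let $h,n,\bar x$ be as in the statement. Since $r\le s$, the induction hypothesis applies with any $m\ge n$ in place of $n$. Every $y$ is below $2^{\ell_m}$ for some such $m$. Hence

$$\psi(\bar x)\text{ is true of }f_h\quad\Leftrightarrow\quad\text{some $Q_m$ with $m\ge n$ contains an accepting state of $D$.}\tag{$*$}$$

For $m\ge n$ one has $\alpha^{h(m)!}=\alpha^{s!}$. Indeed, after $s!$ steps every orbit of $\alpha$ has entered a cycle, whose length is at most $s$ and so divides $h(m)!-s!$. Moreover, all digits of $\bar x$ beyond the first $n$ blocks are 0. Therefore

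$$Q_{m+1}=\beta\big(\alpha^{h(m)!}(Q_m)\big)=t(Q_m)\qquad\text{for all } m\ge n.$$

So the right side of $(*)$ says exactly that $Q_n$ is accepting. ∎

The main theorem [17, Theorem 3.1] now follows by letting $h$ carry the function to be learned.

**Theorem 3.2** $\mathrm{EX}[A]\not\subseteq\mathrm{EX}[B]\ \Rightarrow\ \mathrm{EX}[A]\not\subseteq\mathrm{QEX}[+;B]$.

**Proof:** For $g:\omega\to\omega$ let $\Gamma(g)=f_h$, where $h(m)=m+1+g(m)$. This is a coding, since the values $f_h(2^i)$ spell out $X_h$, whose block lengths give $h$ and hence $g$. Let $u,v$ be its index translations. Take $S\in\mathrm{EX}[A]\setminus\mathrm{EX}[B]$ and put $\tilde S=\{\Gamma(g):g\in S\}\subseteq\mathrm{REC}$. The argument has three steps.

(1) *Every $L[+]$-query about $\Gamma(g)$ can be answered effectively from the values of $g$.* Compute the automaton of Lemma 3.1 for the query, and let $s$ be its number of states. As $h(m)\ge s$ for all $m\ge s$, the answer is "yes" iff the automaton accepts the first $s$ blocks of $X_h$. These are computed from $g(0),\dots,g(s-1)$.

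(2) $\tilde S\in\mathrm{EX}[A]$. Given $\Gamma(g)$, run the $\mathrm{EX}[A]$-learner for $S$ on $g$ and replace each guess $e$ by $u(e)$.

(3) $\tilde S\notin\mathrm{QEX}[+;B]$. Suppose that $M$ is a $\mathrm{QEX}[+;B]$-learner for $\tilde S$. Given $g\in S$, run $M$ on $\Gamma(g)$, answer its queries to the teacher by (1), and replace each guess $e$ by $v(e)$. This infers $S$ with oracle $B$ and no teacher, contrary to the choice of $S$. ∎

The witness $\tilde S$ consists of $\{0,1\}$-valued functions even when $S$ does not, so no preliminary reduction to such classes is needed. The consequences in [17, Theorem 3.2] are immediate.

**Corollary 3.3** *Let $\star$ be any of* Succ, $<$, $+$.

- *If* $\mathrm{EX}[A]\not\subseteq\mathrm{EX}[B]$*, then* $\mathrm{QEX}[\star;A]\not\subseteq\mathrm{QEX}[\star;B]$.
- $\mathrm{REC}\in\mathrm{QEX}[\star;B]$ *iff $B$ is high.*

**Proof:** The first claim follows from Theorem 3.2 and the inclusions in Section 2.

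If $\mathrm{REC}\in\mathrm{QEX}[\star;B]$, then $\mathrm{QEX}[+;B]$ contains every subclass of REC, so $\mathrm{EX}[K]\subseteq\mathrm{EX}[B]$ by Theorem 3.2. By Fact 2.1, REC lies in $\mathrm{EX}[K]$, hence in $\mathrm{EX}[B]$, and so $B$ is high. Conversely, if $B$ is high then $\mathrm{REC}\in\mathrm{EX}[B]\subseteq\mathrm{QEX}[\star;B]$. ∎

## 4 The Trivial Degree

By Corollary 3.3, the query-inference degrees refine the EX-degrees. Stephan showed that the refinement is proper by hiding an r.e. set in the functions to be learned and applying Fact 2.3. He used one construction for $+$ and another for Succ and $<$ [17, Theorems 4.3–4.5].

The proof below follows his plan, but Lemma 3.1 lets a single class, no longer $\{0,1\}$-valued, serve for all three languages. The r.e. set is stored in the block lengths. Kuske, Liu and Moskvina [12] use a similar device for monadic theories of words.

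**Theorem 4.1** *There is a 1-generic $A\le_T K$ such that* $\mathrm{EX}[A]=\mathrm{EX}$ *and* $\mathrm{QEX}[\mathrm{Succ};A]\not\subseteq\mathrm{QEX}[+]$*. In particular,* $\mathrm{QEX}[\star;A]\not\subseteq\mathrm{QEX}[\star]$ *for all three query languages.*

**Proof:** Let $B$ be a nonrecursive r.e. set with $B'\equiv_T K$ [16, VII.1], and let $b$ be a recursive one-one enumeration of $B$. Then $B<_T K$ and $B$ is not high. Choose $A$ by Fact 2.3. Fact 2.2 gives $\mathrm{EX}[A]=\mathrm{EX}$.

For $g:\omega\to\omega$ define

$$h(2m)=2\,(m+1+g(m)),\qquad h(2m+1)=2\,b(m)+1,\qquad \Delta(g)(x)=2x\cdot f_h(x).$$

Thus $\Delta(g)$ sends $2^i$ to $2^{i+1}$ when $X_h(i)=1$, and sends all other numbers to 0. As before, $\Delta$ is a coding. Let $S=\{\Delta(g):g\in\mathrm{REC}\}\subseteq\mathrm{REC}$.

(1) $S\in\mathrm{QEX}[\mathrm{Succ};A]$. For $d\ge1$ consider the query

$$(\exists x)\,\big[\,f^{d}(x)\ne0\ \wedge\ f^{d+1}(x)=0\ \wedge\ (\forall y)\,[f(y)\ne x]\,\big],$$

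where $f^d$ abbreviates $d$ nested applications of $f$. For $f=\Delta(g)$, the first two conjuncts say that $x=2^i$ and that $1^d0$ occurs in $X_h$ at position $i$. The third says that a block begins at $i$. So the query asks whether $1^d0$ is a block.

For $d=(2c+1)!$ this holds iff $h$ takes the value $2c+1$, that is, iff $c\in B$. A learner with the teacher and the oracle $A$ can therefore compute $A\oplus B$, and hence $K$. It then runs an $\mathrm{EX}[K]$-learner for REC, which exists by Fact 2.1.

(2) $S\notin\mathrm{QEX}[+]$. An $L[+]$-query about $\Delta(g)$ translates effectively into one about $f_h$, because

$$\Delta(g)(x)=y\quad\Leftrightarrow\quad (f_h(x)=0\wedge y=0)\ \vee\ (f_h(x)=1\wedge x+x=y).$$

Let the automaton for the translated query have $s$ states. With oracle $B$, find $p\ge s$ such that $b(0),\dots,b(p-1)$ include all elements of $B$ below $s$. Then $h(m)\ge s$ for all $m\ge2p$, so by Lemma 3.1 the first $2p$ blocks decide the query.

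Thus the teacher can be simulated from $g$ and $B$. If $S$ were in $\mathrm{QEX}[+]$, the simulation in step (3) of Theorem 3.2 would give $\mathrm{REC}\in\mathrm{EX}[B]$. This contradicts Fact 2.1, since $B$ is not high. ∎

## 5 Conclusion

Stephan's theorem rests on one property of finite automata: all sufficiently long blocks $1^{j!}0$ act on the states in the same way. Such a block can therefore play the part of the padding symbol in the usual automata proof that Presburger arithmetic is decidable. This single change gives the main theorem for arbitrary oracles. Together with the known facts on EX-degrees and Turing degrees, it also gives the omniscient degree and the properness of the refinement. The separations between the query languages in [17, Section 5] are a different matter and are not treated here.
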